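# An optimal $(1+1/e+\varepsilon)$-approximation algorithm for the budgeted fault tolerant facility location problem with large equal connectivity requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the budgeted version of metric fault tolerant facility location, also called fault tolerant knapsack median, every demand point needs $r$ different open facilities. The total opening cost may not exceed a given budget, and the service cost is to be minimized. We determine the approximation threshold of this problem for all $r\ge r_0$, where $r_0$ is a (very large) absolute constant. For such $r$ and every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm that never exceeds the budget and has performance guarantee $1+1/e+\varepsilon\approx1.368$. The guarantee $1+1/e-\varepsilon$ is NP-hard for every $r\ge2$. The algorithm also applies to fault tolerant $k$-median with a common requirement $r\ge r_0$, for which the best previous guarantee was 4.

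*Key words:* Approximation algorithms, Facility location, Fault tolerance, Knapsack median

## 1 Introduction

A service network tolerates failures if each demand point is connected to several different facilities. The resulting fault tolerant facility location problem was introduced by Jain and Vazirani [12]. For the objective "opening cost plus service cost" in a metric space, constant guarantees were obtained by Guha, Meyerson and Munagala [8], by Swamy and Shmoys [19], and by Byrka, Srinivasan and Swamy [3], who reached 1.725. When all demand points have the same requirement $r$, Bumb and Kern [1] obtained 1.85 and Swamy and Shmoys [19] obtained 1.52.

The primal-dual algorithm of Bumb and Kern has a stronger property: the service cost plus *three times* the opening cost is at most three times the optimum. All of the loss thus falls on the service cost. This leads to the question of how small the loss can be when the opening cost must stay within a fixed budget. We call this the *budgeted fault tolerant facility location problem*, denoted by BTFLP. With unit opening costs it is the fault tolerant $k$-median problem.

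Deng [6] gave a constant factor algorithm for the BTFLP. For fault tolerant $k$-median, the best guarantee we know of is the factor 4 of [19]. Hajiaghayi et al. [10] gave a larger constant for unequal requirements.

The case $r=1$ of the BTFLP is the knapsack median problem [9, 13]. Its special case $k$-median has approximation threshold $1+2/e$, by a recent result of OpenAI [15] that builds on Byrka et al. [2]. The same result settles the uncapacitated facility location problem [11]. Rybicki and Byrka [17] showed that the guarantee for the sum objective tends to 1 with $r$ if a location may host any number of facilities. For distinct locations they proved a lower bound of 1.278 for every $r>1$, and they asked whether the problem becomes easier as $r$ grows.

In this paper we settle the budgeted problem for all sufficiently large $r$. For $r\ge r_0$ we give a randomized $(1+1/e+\varepsilon)$-approximation algorithm, whose running time is polynomial also in $r$. The construction of [17] shows that no constant below $1+1/e$ is possible. So the threshold takes the same value for all $r\ge r_0$, and this value is smaller than the threshold of ordinary $k$-median. We have preferred simple estimates to a small $r_0$, and the proof as written gives $r_0=10^{32}$. We claim no new algorithm for $r<r_0$.

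The main idea is a rounding in two stages. A fraction of each facility, determined by its position between the tight clusters of the fractional solution, is rounded at random. Each cluster then sees the outcome and buys what it still lacks. Section 3 analyses this rounding when the budget is replaced by a Lagrange multiplier, and Section 4 enforces the budget exactly.

We use several known tools: greedy clustering [18], rounding along a laminar family [3], the analysis of the continuous greedy algorithm [4], swap rounding [5], sparsification [13, 14] and a Lagrangian exchange argument [16]. The preparation step of [15] also couples the deficit of a cluster with the facilities that can supply it, though in a different way.

## 2 The budgeted problem with equal connectivity requirements

We are given a set $F$ of facilities with opening costs $f_i\ge0$, a set $D$ of demand points, a requirement $r$, a budget $B$, and a metric $c$ on $F\cup D$. Different points may be at distance zero. For $S\subseteq F$ with $|S|\ge r$, let $c_j(S)$ be the sum of the $r$ smallest distances from $j$ to $S$. The BTFLP asks to minimize $c(S)=\sum_{j\in D}c_j(S)$ subject to $f(S)=\sum_{i\in S}f_i\le B$. We assume that the $r$ cheapest facilities fit the budget, and we denote the optimum by $C_{OPT}$. With $F(j,t)=\{i\in F: c_{ij}\le t\}$ we have

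$$c_j(S)=\int_0^\infty\big(r-|S\cap F(j,t)|\big)^+dt. \tag{1}$$

It is convenient to add $r$ facilities of cost zero at one new location, whose distance to all other points is $r$ times the diameter. A solution with fewer than $r$ original facilities is no better than the $r$ cheapest original facilities, so the problem does not change. Some optimal solution now has at least $2r$ facilities, and we obtain the relaxation

$$
\begin{aligned}
(\mathbf P)\qquad \text{minimize }\ &c(x)=\textstyle\sum_{i,j}c_{ij}x_{ij}\\
\text{subject to }\ &\textstyle\sum_i x_{ij}=r &&(j\in D)\\
&0\le x_{ij}\le y_i\le1 &&(i\in F,\ j\in D)\\
&y(F)\ge2r,\quad f(y)\le B.
\end{aligned}
$$

Here $y(A)=\sum_{i\in A}y_i$ is the *mass* of $A$, and $f(y)=\sum_i f_iy_i$. We write $x^j=(x_{ij})_{i\in F}$ and $C_j=\sum_ic_{ij}x_{ij}$.

A set function $\psi$ is *decreasing supermodular* if the *gains* $\psi(S)-\psi(S\cup\{i\})$ are nonnegative and do not increase as $S$ grows. For a vector $p$, let $Z(p)$ be the random set that contains each $i$ independently with probability $p_i$. Applying Theorems 1.1 and 1.4 of [5] to $\psi(\emptyset)-\psi$ gives the following.

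**Lemma 1** ([5]) *Let $p$ lie in the base polytope of a matroid. In polynomial time one can sample a base $T$ with $\Pr[i\in T]=p_i$, such that the events $i\in T$ are pairwise nonpositively correlated. Every decreasing supermodular $\psi$ satisfies $E\psi(T)\le E\psi(Z(p))$. If the gains of each $i$ are at most $a_i\le\alpha$, and $\sum_ia_ip_i\le\bar a$, then for $t>0$*

$$\Pr[\psi(T)>E\psi(Z(p))+t]\le e^{-t^2/(8\alpha\bar a)}.$$

## 3 A rounding algorithm with factor $1+1/e$

Fix a feasible solution $(x,y)$ of $(\mathbf P)$. From now on

$$r\ge r_0=10^{32},\qquad \eta=10^{-3},\qquad L=10^{-5}r,\qquad \ell=\lfloor10^{-9}r\rfloor .$$

We first set up the structure that guides the rounding.

**Centers**

For $0<\mu\le2r$, let $\rho_j(\mu)$ be the least $t$ with $y(F(j,t))\ge\mu$. Put

$$m_j=\rho_j(2r/3),\qquad R_j=\rho_j(r),\qquad P_j=\rho_j(r+2L).$$

The mass at distance less than $\rho_j(\mu)$ from $j$ is less than $\mu$. Together with the triangle inequality, this gives

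$$|\rho_j(\mu)-\rho_k(\mu)|\le c_{jk},\qquad C_j\ge(r-\mu)\rho_j(\mu),\qquad m_j\le3C_j/r. \tag{2}$$

Scan the demand points in order of nondecreasing $m_j$. Call $j$ a *leader* if $F(j,m_j)$ is disjoint from $F(u,m_u)$ for all earlier leaders $u$. Then every $j$ has a leader $u$ with $m_u\le m_j$ and $c_{ju}\le2m_j$.

A leader $v$ is a *center* if $\rho_v(r-\ell)<\eta P_v$. Its *core* and its set of *members* are

$$K_v=F(v,\eta P_v),\qquad M_v=\{j\in D:c_{jv}\le P_v/4\}.$$

Note that $F(v,m_v)\subseteq K_v$ and $y(K_v)\ge r-\ell$. A demand point that is a member of no center is *ordinary*.

**Lemma 2** *(i) Distinct centers $u,v$ satisfy $c_{uv}\ge(1-\eta)\max\{P_u,P_v\}$. Hence their cores are disjoint, and so are their sets of members.*

*(ii) If $j\in M_v$, then $m_v\le m_j$ and $c_{jv}\le2m_j$.*

*(iii) If $j$ is ordinary, then $P_j\le4R_j/\eta$ and $P_j\le4C_j/(\eta\ell)$.*

*(iv) If $j$ is ordinary and $i\in K_v$, then $P_v\le5c_{ij}$.*

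**Proof.** For distinct leaders $u,v$, the disjoint sets $F(u,m_u)$ and $F(v,m_v)$ lie within distance $c_{uv}+m_u$ of $v$. Their total mass is at least $4r/3$, so

$$P_v\le c_{uv}+m_u. \tag{3}$$

(i) Assume $P_u\le P_v$ and use $m_u<\eta P_u$ in (3).

(ii) This is clear if the leader $u$ of $j$ is $v$. Otherwise (3) gives $P_v\le P_v/4+3m_j$, so $m_j\ge P_v/4\ge\max\{m_v,c_{jv}\}$.

(iii) Let $q=\rho_j(r-\ell)$. By (2) it suffices to show $q\ge\eta P_j/4$. Suppose not. The leader $u$ of $j$ has $c_{ju}\le2q$, so $P_u\ge\frac34P_j$ and $\rho_u(r-\ell)\le3q<\eta P_u$. Thus $u$ is a center and $j\in M_u$, a contradiction.

(iv) This follows from $P_v/4<c_{jv}\le c_{ij}+\eta P_v$. ■

A center $v$ is *deficient* if $y(K_v)<r$. In that case $R_v>\eta P_v$.

**Groups and backup distances**

Let $F_0$ be the set of facilities outside all cores. We form disjoint *groups* in $F_0$ by repeating the following step as long as possible. Among all pairs $(j,t)$ for which the ungrouped facilities of $F_0\cap F(j,t)$ have mass at least $L$, choose one with least $t$. These facilities form a group of *radius* $t$.

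For $i\in F_0$, let $t_i$ be the radius of its group, and let $t_i=\infty$ if it has none. Then

$$y(\{i\in F_0: c_{ij}\le t<t_i\})<L\qquad\text{for all }j\in D,\ t\ge0. \tag{4}$$

Indeed, all these facilities are ungrouped when the procedure first exceeds radius $t$ or stops.

The algorithm will open at least $\ell$ facilities in every group, and at least $\ell$ in $F(u,m_u)$ for every center $u$. For a deficient center $v$ and any $j\in D$, we therefore define

$$p_v(j)=\min\Big\{\min_{\text{centers }u\ne v}(c_{ju}+m_u),\ \min_{\text{groups }Q}\ \max_{i\in Q}c_{ij}\Big\}.$$

We call $p_v=p_v(v)$ the *backup distance* of $v$. Clearly $|p_v-p_v(j)|\le c_{jv}$.

**Lemma 3** *Let $v$ be a deficient center. Then (i) $p_v\le c_{iv}+2t_i$ for $i\in F_0$; (ii) $p_v\le3P_v$; (iii) $p_v(j)\le17m_j$ for every ordinary $j$.*

**Proof.** (i) A group of radius $t$ has diameter at most $2t$.

(ii) The set $F(v,P_v)\setminus K_v$ has mass at least $2L$. If it lies in $F_0$, then by (4) it contains some $i$ with $t_i\le P_v$, and (i) applies. Otherwise it meets a core $K_u$. Then $(1-\eta)P_u\le c_{uv}\le P_v+\eta P_u$. So $P_u\le2P_v$ and $p_v\le P_v+2\eta P_u\le3P_v$.

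(iii) If $F(j,m_j)\subseteq F_0$, then (4) gives a group within distance $3m_j$ of $j$. Otherwise $F(j,m_j)$ meets a core $K_u$. Lemma 2(iv) then gives $P_u\le5m_j$, so $c_{ju}+m_u\le2m_j$. This suffices if $u\ne v$. If $u=v$, then $p_v(j)\le c_{jv}+3P_v\le17m_j$. ■

**The first stage**

A deficient center $v$ *owns* $i\in F_0$ if $2c_{iv}+m_v<p_v$. A facility has at most one owner, because distinct deficient centers $u,v$ satisfy $p_u+p_v\le2c_{iu}+2c_{iv}+m_u+m_v$. Define

$$\xi_i=\begin{cases}0&\text{if $i$ lies in a core,}\\[2pt] \dfrac{c_{iv}+m_v}{p_v-c_{iv}}&\text{if $v$ owns $i$,}\\[6pt] 1&\text{otherwise,}\end{cases}\qquad s_i=\min\Big\{\frac{\xi_i}{0.7},\ 0.3+0.7\xi_i\Big\},\qquad z_i=s_iy_i.$$

The first stage rounds $z$. The rest of a facility's mass is left to the center that owns it or has it in its core. The three inequalities below will protect, in this order, the other centers, the owner, and the ordinary demand points.

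**Lemma 4** *For every $i$ we have $\xi_i\le s_i\le1$ and*

$$\text{(a) }\ \xi_ie^{-s_i}\le1/e,\qquad\text{(b) }\ e^{-s_i}-1+s_i\le\xi_i/e,\qquad\text{(c) }\ \xi_i(1-s_i)\le0.175.$$

**Proof.** Drop the index. From $0\le\xi\le1$ we get $\xi\le s\le1$, and (a) follows from $se^{-s}\le1/e$.

In (b), the left side is convex in $s$, and $\xi$ is linear in $s$ on $[0,\frac{10}{17}]$ and on $[\frac{10}{17},1]$. Equality holds at $s=0$ and $s=1$. At $s=\frac{10}{17}$ the left side is below $0.144$ and the right side is $\frac7{17e}>0.151$.

In (c), the left side equals $0.7s(1-s)$ or $0.7\xi(1-\xi)$. ■

If $v$ owns $i$, then $\xi_i\ge\eta P_v/(3P_v)$. Hence every group $Q$ has $z(Q)\ge\eta L/3\ge\ell$. Call $S\subseteq F$ *admissible* if $|S\cap Q|\ge\lfloor z(Q)\rfloor$ for all groups $Q$.

Partition $F$ into *blocks*, namely the groups and the remaining singletons. If $z(Q)$ is not an integer for a block $Q$, add to $Q$ a blank element of cost zero and $z$-value $\lceil z(Q)\rceil-z(Q)$. A base of the *block matroid* takes $\lceil z(Q)\rceil$ elements from each block. The vector $z$ lies in its base polytope, and the facilities of any base form an admissible set.

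**The second stage**

For a center $v$, put

$$N_v=\{j\in M_v:c_{jv}\le R_v/8\},\qquad n_v=|N_v|\ge1,\qquad \mu_v=\sum_{j\in M_v}m_j,\qquad b_{iv}=\sum_{j\in M_v}c_{ij}.$$

We define a common assignment $\bar x^v\le y$, of total mass $r$, for the members of $v$.

- If $v$ is not deficient, $\bar x^v$ consists of the $r$ units of $y$ nearest to $v$. These lie in $K_v$.
- If $v$ is deficient, $\bar x^v=y$ on $K_v$. For $j\in M_v$, let $\hat x^j$ consist of the $r-y(K_v)\le\ell$ units of $x^j$ outside $K_v$ that are nearest to $v$. Outside $K_v$, let $\bar x^v$ be the average of $\hat x^j$ over $j\in N_v$.

Given a set $S$ of open facilities, $v$ has the following *options* for each $i$ in the support of $\bar x^v$.

| option | available if | value | price |
|---|---|---|---|
| buy | $i\in K_v$ | $b_{iv}$ | $f_i$ |
| buy | $i\notin K_v,\ c_{iv}\le p_v$ | $n_vc_{iv}$ | $f_i$ |
| share | $i\notin K_v,\ c_{iv}\le p_v,\ i\in S$ | $n_vc_{iv}$ | $0$ |
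| backup | $i\notin K_v$ | $n_vp_v$ | $0$ |

Consider the $r$-subsets of the support that have at most $\ell$ elements outside $K_v$ and at most $r-\ell$ outside $F(v,m_v)$. They are the bases of a laminar matroid. The vector $\bar x^v$ satisfies both constraints, so it is a convex combination of such bases.

A *plan* for $v$ is such a base with one option chosen for each element. The plans are again the bases of a matroid, in which the options of one facility are parallel. For $\lambda\ge0$, let $g_v(S,\lambda)$ be the minimum, over all plans, of the total value plus $\lambda$ times the total price. As a function of $S$ this is a constant minus a weighted matroid rank function, so it is decreasing supermodular.

For a given multiplier $\lambda$, the rounding algorithm is as follows.

```
COMPUTE the centers, the groups and the vector z
SAMPLE a base of the block matroid from z (Lemma 1)
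OPEN the set S of its facilities
FOR every center v DO
    CHOOSE a plan attaining g_v(S, λ)
    OPEN the facilities that the plan buys
CONNECT every demand point to its r nearest open facilities
```

**Example 1** Suppose a center has $r-1$ fully open facilities and one facility of mass $1-d$ at distance 0. Suppose it also has mass $d$ at distance 1 and backup distance 2. Its fractional cost is $d$. For small $d$, independent rounding costs almost $2d$. The second stage lets the center give up its own facility mainly when a facility at distance 1 has been opened.

For an ordinary demand point $j$, put

$$\Delta_j=\min\Big\{4P_j,\ \min_{\text{centers }v}(c_{jv}+\eta P_v)\Big\},\qquad h_j(S)=\int_0^{\Delta_j}\big(r-|S\cap F(j,t)|\big)^+dt .$$

The function $h_j$ is decreasing supermodular as well.

**Lemma 5** *(i) Let $S$ be admissible, and choose for each center $v$ a plan of total value $\sigma_v$. Let $S^*$ consist of $S$ and all bought facilities. Then*

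$$c(S^*)\le\sum_{j\text{ ordinary}}h_j(S)+\sum_v\sigma_v+5L\sum_{j\in D}m_j.$$

*(ii) Every option of $v$ has value at most $3000\,n_vR_v+L\mu_v$.*

**Proof.** (i) The set $S^*$ has at least $\ell$ facilities in each group and in each set $F(u,m_u)$, $u$ a center. So for deficient $v$ and any $j$, it has at least $\ell$ facilities outside $K_v$ within distance $p_v(j)$ of $j$.

*Members.* A plan of $v$ has at most $\ell$ elements outside $K_v$. We can therefore replace its backup elements by open facilities within distance $p_v$ of $v$, so that $r$ different open facilities result. Connect all members of $v$ to these.

The values account exactly for the core facilities. For $j\in N_v$, each other connection exceeds its share of the value by at most $c_{jv}\le2m_j$. For $j\in M_v\setminus N_v$ we have $p_v\le3R_v/\eta\le24c_{jv}/\eta$, so each other connection costs at most $5\cdot10^4m_j$. In both cases the excess of $j$ is at most $5\cdot10^4\ell m_j\le5Lm_j$.

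*Ordinary points.* By (1), it remains to bound the integral over $t\ge\Delta_j$. Suppose first that $\Delta_j=c_{jv}+\eta P_v$ for some center $v$, so that $K_v\subseteq F(j,\Delta_j)$. If $v$ is not deficient, $K_v$ contains $r$ open facilities. If $v$ is deficient, $K_v$ contains at least $r-\ell$, and Lemma 3(iii) supplies $\ell$ more within distance $17m_j$. The remaining integral is at most $17\ell m_j\le5Lm_j$.

Otherwise $\Delta_j=4P_j<c_{jv}+\eta P_v$ for all centers $v$. By Lemma 2(iv), $F(j,P_j)$ meets no core. By (4), its facilities with $t_i\le P_j$ have mass at least $r+L$.

None of these facilities has an owner. For an owner $v$ we would have $c_{iv}<p_v-c_{iv}\le2P_j$, hence $c_{jv}\le3P_j$ and $P_v<12P_j$. This contradicts $c_{jv}+\eta P_v>4P_j$. So $z_i=y_i$ for these facilities. Their groups lie in $F(j,3P_j)$, and each has $z(Q)\ge\ell$. These groups therefore contain at least $(1-1/\ell)(r+L)\ge r$ facilities of $S$, and the remaining integral is zero.

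(ii) Outside the core, values are at most $n_vp_v\le3n_vR_v/\eta$. A core facility in the support of $\bar x^v$ has $c_{iv}\le R_v$. Hence $c_{ij}\le R_v+2m_j$ for $j\in N_v$, and $c_{ij}\le9c_{jv}\le18m_j$ for the other members. ■

We next estimate $h_j$ and $g_v$. Products of vectors are taken coordinatewise.

**Lemma 6** *Every ordinary $j$ satisfies $E\,h_j(Z(sx^j))\le1.36\,C_j$.*

**Proof.** The variable $X_t=|Z(sx^j)\cap F(j,t)|$ has mean and variance at most $r$. So $E(r-X_t)^+\le r-EX_t+\sqrt r$. Integrating gives

$$E\,h_j(Z(sx^j))\le C_j+\sum_ix_{ij}(1-s_i)(\Delta_j-c_{ij})^++4\sqrt r\,P_j. \tag{5}$$

By Lemma 2(iii), the last term is at most $16\sqrt r\,C_j/(\eta\ell)\le0.004\,C_j$.

Only core facilities and owned facilities contribute to the sum. For $i\in K_v$, Lemma 2(iv) gives $\Delta_j-c_{ij}\le2\eta P_v\le0.01c_{ij}$.

Now let $v$ own $i$. Since $P_v<4c_{jv}\le4(c_{ij}+c_{iv})$, we have

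$$\Delta_j-c_{ij}\le c_{iv}+\eta P_v\le1.004c_{iv}+0.004c_{ij}.$$

By Lemma 4(c), $(1-s_i)c_{iv}\le(1-s_i)\xi_i(p_v-c_{iv})\le0.175(p_v-c_{iv})$. By Lemma 3,

$$p_v-c_{iv}\le\min\{2t_i,\ c_{ij}+17m_j\}\le2c_{ij}+2\big(\min\{t_i,17m_j\}-c_{ij}\big)^+ .$$

Finally, (4) and (2) give

$$\sum_{i\in F_0}x_{ij}\big(\min\{t_i,17m_j\}-c_{ij}\big)^+\le\int_0^{17m_j}y(\{i\in F_0:c_{ij}\le t<t_i\})\,dt\le17Lm_j\le0.001\,C_j.$$

So the sum in (5) is at most $(0.35\cdot1.004\cdot1.001+0.004)C_j\le0.356\,C_j$. ■

For a center $v$, put

$$A_v=\sum_{i\in K_v}\bar x^v_ib_{iv},\qquad W_v=n_v\sum_{i\notin K_v}\bar x_i^vc_{iv}.$$

**Lemma 7** *We have $A_v\ge r\mu_v/4$ and $A_v+W_v\le\sum_{j\in M_v}C_j+14L\mu_v$.*

**Proof.** Let $j\in M_v$. The vector $\bar x^v$ has mass at least $r-\ell$ in $K_v$, and less than $2r/3$ of it is closer to $j$ than $m_j$. This proves the first claim.

Suppose $v$ is not deficient. Let $x'$ consist of the $r$ units of $y$ nearest to $j$, which cost $j$ at most $C_j$. Both $x'$ and $\bar x^v$ are supported within distance $2c_{jv}+\eta P_v<P_v$ of $v$, where the mass is less than $r+2L$. So $\|\bar x^v-x'\|_1\le4L$. As $\bar x^v$ is a cheapest assignment for $v$,

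$$\sum_i(\bar x_i^v-x_i')c_{ij}\le\sum_i(\bar x^v_i-x'_i)(c_{ij}-c_{iv})\le4Lc_{jv}\le8Lm_j.$$

Summing over $j$ proves the second claim in this case.

Suppose $v$ is deficient. Take the mass of $x^j-\hat x^j$ outside $K_v$ and move it into $K_v$, which fills the core exactly up to $y$. A unit moved from $i'$ increases the cost of $j$ by at most $2c_{jv}+\eta P_v-c_{i'v}$. This is always at most $2c_{jv}$, and it is negative if $c_{i'v}\ge P_v$. The mass outside $K_v$ at distance less than $P_v$ from $v$ is at most $2L+\ell\le3L$. Hence

$$\sum_{i\in K_v}y_ic_{ij}+\sum_i\hat x^j_ic_{ij}\le C_j+6Lc_{jv}.$$

For $j\in N_v$, replace $c_{ij}$ by $c_{iv}$ in the second sum, which adds at most $\ell c_{jv}$. For the other members, omit the second sum. Now add over $j\in M_v$ and use $c_{jv}\le2m_j$. ■

**Lemma 8** *Let $K_v^+$ consist of $K_v$ and the facilities owned by $v$. For every $\lambda\ge0$,*

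$$E\,g_v(Z(s\bar x^v),\lambda)\le A_v+(1+1/e)W_v+\ell\mu_v+\lambda\sum_{i\in K_v^+}(1-s_i)y_if_i.$$

**Proof.** Write $g=g_v(\cdot,\lambda)$ and $\bar x=\bar x^v$. Let the *weight* of an option be its value plus $\lambda$ times its price. Let $w_i$ be the least weight of an option for $i$ when $i\in S$, and let $w_i+d_i$ be the least weight when $i\notin S$. We first show that

$$E\,g(Z(s\bar x))\le\sum_i\bar x_i\,(w_i+e^{-s_i}d_i). \tag{6}$$

This is the continuous greedy computation of [4], with a separate starting time for each facility. For $\tau\in[0,1]$, let $I_\tau=\{i:s_i>1-\tau\}$. Let $Z_\tau$ contain each $i$ independently with probability $\bar x_i(\tau-1+s_i)^+$, and put $\phi(\tau)=E\,g(Z_\tau)$. Since $g$ is decreasing, for all but finitely many $\tau$,

$$\phi'(\tau)\le\sum_{i\in I_\tau}\bar x_i\,E[g(Z_\tau\cup\{i\})-g(Z_\tau)].$$

For any set $Z$ and any base $T$, supermodularity gives

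$$g(Z)+\sum_{i\in T\cap I_\tau}[g(Z\cup\{i\})-g(Z)]\le g(Z\cup(T\cap I_\tau))\le\sum_{i\in T}w_i+\sum_{i\in T\setminus I_\tau}d_i.$$

Averaging over a decomposition of $\bar x$ into bases yields

$$\phi(\tau)+\phi'(\tau)\le\sum_i\bar x_iw_i+\sum_{i\notin I_\tau}\bar x_id_i .$$

Similarly $\phi(0)\le\sum_i\bar x_i(w_i+d_i)$. Multiplying by $e^{\tau-1}$ and integrating over $[0,1]$ gives (6).

For $i\in K_v$ we have $w_i=b_{iv}+\lambda f_i$ and $d_i=s_i=0$. For $i\notin K_v$ in the support of $\bar x$, we have $w_i\le n_vc_{iv}$ and $d_i=\min\{n_v(p_v-c_{iv})^+,\lambda f_i\}$. We claim that

$$e^{-s_i}d_i\le n_v(c_{iv}+m_v)/e,$$

with an additional term $(1-s_i)\lambda f_i$ if $v$ owns $i$. There are four cases.

- *$v$ owns $i$.* Write $e^{-s_i}=(e^{-s_i}-1+s_i)+(1-s_i)$. By Lemma 4(b), $e^{-s_i}d_i\le n_v\xi_i(p_v-c_{iv})/e+(1-s_i)\lambda f_i$, which is the claim.
- *Another center $u$ owns $i$.* Then $p_v-c_{iv}\le c_{iu}+m_u=\xi_i(p_u-c_{iu})\le\xi_i(c_{iv}+m_v)$, and Lemma 4(a) applies.
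- *$i\in F_0$ has no owner.* Then $s_i=1$ and $p_v-c_{iv}\le c_{iv}+m_v$.
- *$i\in K_u$ with $u\ne v$.* Then $p_v-c_{iv}\le c_{iu}+m_u\le2\eta P_u$, while $c_{iv}\ge(1-2\eta)P_u$ by Lemma 2(i).

Substitute these bounds in (6). The mass of $\bar x$ outside $K_v$ is at most $\ell$, and $n_vm_v\le\mu_v$, so the lemma follows. ■

The core cost $A_v$ appears in Lemma 8 with coefficient 1. The unused amount $A_v/e\ge r\mu_v/(4e)$ pays for all error terms. Indeed, by Lemma 7,

$$A_v+(1+1/e)W_v+\ell\mu_v+6L\mu_v\le(1+1/e)\sum_{j\in M_v}C_j+\Big(27L-\frac r{4e}\Big)\mu_v\le(1+1/e)\sum_{j\in M_v}C_j.$$

For ordinary $j$, (2) gives $1.36C_j+6Lm_j\le(1+1/e)C_j$. Put

$$V=(1+1/e)c(x)-6L\sum_{j\in D}m_j,\qquad B'=f(y)-f(z).$$

The sets $K_v^+$ are disjoint, so Lemmas 6 and 8 give

$$\sum_{j\text{ ordinary}}E\,h_j(Z(sx^j))+\sum_vE\,g_v(Z(s\bar x^v),\lambda)\le V+\lambda B'\qquad\text{for all }\lambda\ge0. \tag{7}$$

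Let $H(S,\lambda)=\sum_{j\text{ ordinary}}h_j(S)+\sum_vg_v(S,\lambda)$. Since $sx^j\le z$ and $s\bar x^v\le z$, Lemma 1 and (7) show that the sampled set $S$ has $E\,H(S,\lambda)\le V+\lambda B'$. Moreover $Ef(S)=f(z)$.

**Running time**

The centers and groups are found by greedy scans. An optimal plan is a minimum weight base of a laminar matroid. So all steps take polynomial time, and with Lemma 5(i) we arrive at the following result.

**Theorem 1** *Let $r\ge r_0$ and $\lambda\ge0$. From any feasible solution $(x,y)$ of $(\mathbf P)$, the rounding algorithm constructs in polynomial time a random set $S^*$, not necessarily within the budget, such that*

$$E[c(S^*)+\lambda f(S^*)]\le(1+1/e)\,c(x)+\lambda f(y).$$

## 4 Meeting the budget exactly

The vector $z$ does not depend on $\lambda$. We can therefore give the first stage the budget $f(z)$, give the second stage the budget $B'$, and choose $\lambda$ after the first stage. For this to work, no single facility may have a large influence on the service cost.

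Fix $0<\varepsilon\le10^{-3}$. Let $\delta\in(0,\varepsilon^2]$ be a constant, to be chosen sufficiently small in terms of $\varepsilon$. All constants hidden in $O(\cdot)$ are absolute.

We may assume $C_{OPT}>0$. A solution of cost zero, if one exists, is found by opening the $r$ cheapest facilities at each location that contains a demand point.

**The sparsification technique**

The next lemma adapts the preprocessing of Krishnaswamy, Li and Sandeep [13]. The new difficulty is that we cannot enumerate all $r$ facilities of even one demand point.

**Lemma 9** *In polynomial time one can list tuples $(U,G,D',x,y)$, where $G\subseteq F$, $D'\subseteq D$, and $(x,y)$ is feasible for $(\mathbf P)$ on the demand set $D'$ with $y_i=1$ for $i\in G$. At least one tuple satisfies $C_{OPT}\le U\le2C_{OPT}$ and the following conditions, where $R_j$ refers to $y$:*

*(i) $\sum_{j\notin D'}c_j(G)+(1+1/e)c(x)\le(1+1/e)(1+13\varepsilon)C_{OPT}$;*

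*(ii) $|\{k\in D':c_{jk}\le R_j/8\}|\cdot R_j\le2\delta U$ for all $j\in D'$;*

*(iii) $\sum_{j\in D'}R_jx_{ij}\le22\,\delta Uy_i$ for all $i\notin G$.*

**Proof.** We construct the tuple from an optimal solution $O$ with $|O|\ge2r$, and then check that it can be enumerated. Let $U$ be a power of two in $[C_{OPT},2C_{OPT}]$. Let $O_j$ consist of the $r$ facilities of $O$ nearest to $j$, and let $R_j^*$ be the largest of their distances to $j$. Then $|R^*_j-R^*_k|\le c_{jk}$.

*Deleting dense sets.* Start with $D'=D$. While some $u\in D'$ satisfies

$$|\{j\in D':c_{ju}\le R_u^*/7\}|\cdot R^*_u>\delta U,$$

record $u$ and delete these points $j$ from $D'$. Each deleted set costs more than $\frac67\delta U$ in $O$, so at most $2/\delta$ points are recorded.

For a recorded $u$, let $w=w(u)$ be the point of its deleted set with least $c_w(O)$. Then $c_w(O)<R_u^*/\delta\le2R_w^*/\delta$. Hence the set $Y_w=F(w,\varepsilon R_w^*)$ satisfies

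$$r-2/(\delta\varepsilon)\le|O\cap Y_w|\le r.$$

Choose a maximal set $\mathcal W$ of these points $w$ whose sets $Y_w$ are pairwise disjoint.

For a recorded $u$, the set $Y_{w(u)}$ meets $Y_{w'}$ for some $w'\in\mathcal W$. Then $R^*_{w'}\le2R^*_{w(u)}$, so $Y_{w'}$ lies within distance $5\varepsilon R^*_{w(u)}$ of $w(u)$. It therefore lies at distance less than $R^*_u$ from $u$. Thus $O\cap Y_{w'}\subseteq O_u$, and

$$|O_u\setminus Y_{w'}|\le2/(\delta\varepsilon). \tag{8}$$

*Replacing the sets $O\cap Y_w$.* For $w\in\mathcal W$ and $i\in Y_w$, let $\beta_i$ be the sum of $c_{ij}$ over all $j\in D$ with $c_{jw}\le R_w^*/4$. For each such $j$ we have $O\cap Y_w\subseteq O_j$, so $\beta(O\cap Y_w)\le U$.

Round each $\beta_i$ up to a multiple of $\varepsilon\delta U/r$. By dynamic programming, find a cheapest set $X_w\subseteq Y_w$ with the same size and the same rounded $\beta$-sum as $O\cap Y_w$. Both numbers have polynomially many possible values. We obtain

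$$f(X_w)\le f(O\cap Y_w),\qquad\beta(X_w)\le\beta(O\cap Y_w)+\varepsilon\delta U.$$

Let $\pi$ map each $O\cap Y_w$ bijectively onto $X_w$ and fix the rest of $O$. Then $\pi$ is injective and $f(\pi(O))\le B$. Let $c'_j$ be the cost of connecting $j$ to $\pi(O_j)$.

A facility $i\in O\cap Y_w$ moves by at most $2\varepsilon R^*_w$. This is at most $9\varepsilon c_{ij}$ if $c_{jw}>R_w^*/4$, and $\beta$ accounts for the other demand points. Consequently

$$\sum_{j\in D}c_j'\le(1+9\varepsilon)C_{OPT}+2\varepsilon U\le(1+13\varepsilon)C_{OPT}. \tag{9}$$

For every $j$ we also have $R^*_w\le R_j^*+c_{ij}+\varepsilon R_w^*$. So $i$ moves by at most $3\varepsilon(R_j^*+c_{ij})$.

*The set $G$.* Let $G$ consist of the sets $\pi(O_u)$ for all recorded $u$, together with every $i$ such that

$$\sum_{j\in D':\ i\in\pi(O_j)}c_{ij}>\delta U.$$

By (8) and (9), $G$ is the union of the sets $X_w$ and a bounded number of further facilities. The set $D'$ is determined by the recorded points and their radii. Hence $(U,G,D')$ belongs to a list that can be generated in polynomial time.

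Suppose $j$ was deleted together with $u$. The facilities of $O_u\setminus O_j$ are at distance at most $\frac87R^*_u$ from $j$. The equally many facilities of $O_j\setminus O_u$ are at distance at least $\frac67R_u^*$. All of them move by at most $7\varepsilon R^*_u$. So

$$c_j(G)\le\frac{8/7+7\varepsilon}{6/7-7\varepsilon}\,c'_j\le(1+1/e)\,c_j'. \tag{10}$$

*The fractional solution.* Let $(x,y)$ be an optimal solution of $(\mathbf P)$ on $D'$ with the additional constraints

- $y_i=1$ for $i\in G$;
- $\sum_{j\in D'}c_{ij}x_{ij}\le\delta Uy_i$ for $i\notin G$;
- $x_{ij}=0$ whenever $|\{k\in D':c_{jk}\le c_{ij}/8\}|\cdot c_{ij}>2\delta U$.

Opening $\pi(O)$ and connecting each $j$ to $\pi(O_j)$ is feasible for this program. For the last constraint, note that $\pi(O_j)$ lies within distance $(1+6\varepsilon)R_j^*\le\frac87R^*_j$ of $j$, and that the deletion procedure has stopped. So (9) and (10) imply (i).

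Some $i$ with $x_{ij}>0$ has $c_{ij}\ge R_j$, which gives (ii).

In (iii), the points with $c_{ij}\ge R_j/20$ contribute at most $20\delta Uy_i$. Among the other points, take $j$ with largest $R_j$. All of them lie within distance $R_j/10$ of $j$, so by (ii) they contribute at most $2\delta Uy_i$. ■

Fix a tuple with these properties. If $D'=\emptyset$, then $G$ is the desired solution. Otherwise we open and pay for $G$, reset $f_i=0$ for $i\in G$, and apply the constructions of Section 3 to $D'$ and $(x,y)$. With the new costs, the remaining budget is at least $f(y)=f(z)+B'$.

**The first stage within its budget**

**Lemma 10** *Let $N=5/\varepsilon$. In polynomial time one can sample sets $S^-\subseteq S\subseteq F$ such that $S$ is admissible, $\Pr[i\in S^-]\le z_i$ for all $i$, and $\Pr[f(S)>f(z)]\le0.1$. Moreover, let $\psi$ be decreasing supermodular with gains at most $a_i\le\alpha$, where $\sum_ia_iz_i\le\bar a$. Then for $t>0$*

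$$\Pr\big[\psi(S^-)>E\psi(Z(z))+\varepsilon\bar a+(N+1)\alpha+t\big]\le e^{-t^2/(8\alpha\bar a)}.$$

**Proof.** We move $z$ slightly towards a cheapest base $J$ of the block matroid. For each block $Q$, choose a number $\theta_Q$ with $f_i\le\theta_Q$ on $Q\cap J$ and $f_i\ge\theta_Q$ on $Q\setminus J$. Put $\omega_i=|f_i-\theta_Q|$ for $i\in Q$.

A point $p$ of the base polytope is determined by its *deviations* $|p_i-1_J(i)|\in[0,1]$. The only condition on them is that, in each block, they have the same sum inside and outside $J$. Furthermore,

$$f(p)-f(J)=\sum_i\omega_i\,|p_i-1_J(i)|. \tag{11}$$

Let $d$ be the deviation vector of $z$. Order the elements by nonincreasing $\omega_i$. Let $\Pi$ be the shortest prefix with $d(\Pi)\ge N$, or the whole ground set if there is none. Set the deviations on $\Pi$ to zero. Restore the balance in each block by lowering deviations on the heavier side, and then multiply all deviations by $1-\varepsilon$.

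Call the result $d'$, and let $z'$ be the corresponding point. Before the multiplication, the coordinates outside $J$ have decreased by at most $d(\Pi)\le N+1$ in total. Hence

$$\sum_ia_i(z_i-z_i')^+\le(N+1)\alpha+\varepsilon\bar a. \tag{12}$$

Replace each element by two parallel copies, of values $\min\{z_i,z'_i\}$ and $(z_i'-z_i)^+$, and sample a base by Lemma 1. Let $S$ contain the facilities with a chosen copy, and let $S^-$ contain those whose first copy is chosen. Then $S$ is admissible. The tail bound follows from (12) and Lemma 1, applied to $\psi$ as a function of the first copies.

It remains to consider $f(S)$. If $\Pi$ is the whole ground set, then $f(S)=f(J)\le f(z)$. Otherwise let $\omega^*=\min_{i\in\Pi}\omega_i$ and $Y=\sum_i\omega_id_i'$. By (11),

$$f(z)-Ef(S)=f(z)-f(z')\ge N\omega^*+\varepsilon Y.$$

For the sampled base, split the sum (11) into its parts inside and outside $J$. Within each part, the terms are pairwise nonpositively correlated and at most $\omega^*$. So $\operatorname{Var}f(S)\le2\omega^*Y$. If $\omega^*Y=0$ we are done. Otherwise Chebyshev's inequality gives

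$$\Pr[f(S)>f(z)]\le\frac{2\omega^*Y}{(N\omega^*+\varepsilon Y)^2}\le\frac1{2N\varepsilon}=0.1 .\qquad■$$

The next lemma shows that one sample is good for all multipliers at once.

**Lemma 11** *If $\delta$ is sufficiently small in terms of $\varepsilon$, then with probability at least $0.7$ we have $f(S)\le f(z)$ and*

$$H(G\cup S,\lambda)\le V+\lambda B'+O(\varepsilon U)\qquad\text{for all }\lambda\ge0 .$$

**Proof.** For $X\subseteq F$, let $X^j$ retain each $i\in X$ independently with probability $x_{ij}/y_i$. Let $X^v$ do so with probability $\bar x^v_i/y_i$. We read $0/0$ as $0$. Put

$$\Phi(X,\lambda)=\sum_{j\text{ ordinary}}E\,h_j(G\cup X^j)+\sum_vE\,g_v(G\cup X^v,\lambda).$$

This function is nonnegative, decreasing supermodular in $X$, and concave and piecewise linear in $\lambda$. By monotonicity and (7),

$$H(G\cup S,\lambda)\le\Phi(S^-,\lambda),\qquad E\,\Phi(Z(z),\lambda)\le V+\lambda B'.$$

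*Bounding the gains.* For every $\lambda$, the gain of $i$ is at most $a_i$, where $a_i=0$ for $i\in G$, and otherwise

$$a_i=\sum_{j\text{ ordinary}}\Delta_j\frac{x_{ij}}{y_i}+\sum_{v\text{ deficient}:\ i\notin K_v}n_vp_v\frac{\bar x_i^v}{y_i}.$$

For ordinary $j$, Lemma 2(iii) gives $\Delta_j=O(R_j)$. For deficient $v$ and $i\notin K_v$ we have $n_v\bar x^v_i\le\sum_{j\in N_v}x_{ij}$, and $p_v\le3R_v/\eta=O(R_j)$ for $j\in N_v$. So Lemma 9(iii) gives $a_i=O(\delta U)$.

Next, $r\Delta_j=O(C_j)$ by Lemma 2(iii). Outside $K_v$ we have $p_v\le3c_{iv}/\eta$. So a center $v$ contributes $O(W_v)$ to $\sum_ia_iy_i$, and this is $O(\sum_{j\in M_v}C_j)$ by Lemma 7 and (2). By Lemma 9(i), $c(x)\le2U$. Hence there is an absolute constant $\kappa$ such that, with $\bar a=\kappa U$,

$$a_i\le\delta\bar a,\qquad\sum_ia_iz_i\le\bar a,\qquad V\le\bar a.$$

*Reducing to a grid.* Consider the concave functions

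$$\Psi(\lambda)=\Phi(S^-,\lambda)-\lambda B',\qquad\bar\Psi(\lambda)=E\,\Phi(Z(z),\lambda)-\lambda B'\le V.$$

Both are nonnegative at $0$. By Markov's inequality, $\sum_{i\in S^-}a_i\le10\bar a$ with probability at least $0.9$. Assume this event. Then both functions lie between $\Phi(\emptyset,\lambda)-\lambda B'-10\bar a$ and $\Phi(\emptyset,\lambda)-\lambda B'$. So $|\Psi-\bar\Psi|\le10\bar a$ and $\Psi\le11\bar a$ everywhere.

We choose $\Lambda>0$, not depending on the sample, as follows.

- If $\bar\Psi$ takes the value $-20\bar a$, let $\bar\Psi(\Lambda)=-20\bar a$. Then $\Psi(\Lambda)<0\le\Psi(0)$, so $\Psi$ is negative beyond $\Lambda$.
- Otherwise let $\Lambda$ exceed all breakpoints of all functions $\Phi(X,\cdot)$. Then $\Psi$ is bounded and linear beyond $\Lambda$, so it is constant there.

In both cases $\Psi$ attains its maximum in $[0,\Lambda]$, and $\Psi(\Lambda)\ge-30\bar a$.

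Divide $[0,\Lambda]$ into $2\lceil1/\varepsilon\rceil$ equal parts. From a maximizer, move towards the farther endpoint until a grid point is reached. This covers at most an $\varepsilon$-fraction of the way. By concavity, $\Psi$ decreases by at most $41\varepsilon\bar a$.

Finally, apply Lemma 10 at each grid point, with $\alpha=\delta\bar a$ and $t=\varepsilon\bar a$. It gives $\Psi\le V+O(\varepsilon U)$ at that point, except with probability $e^{-\varepsilon^2/(8\delta)}$. For small $\delta$ these probabilities add up to at most $0.1$. Together with the event $f(S)>f(z)$ and the Markov bound, the total failure probability is at most $0.3$. ■

**The second stage within its budget**

The following argument is due to Ravi and Goemans [16], who stated it for spanning trees.

**Lemma 12** ([16]) *Let the elements of a matroid have nonnegative values $\sigma$ and prices $q$. Suppose that $\min_T\,(\sigma(T)+\lambda q(T))\le V'+\lambda B'$ for all $\lambda\ge0$, where $T$ ranges over the bases. Then in polynomial time one can find a base $T$ with $q(T)\le B'$, whose value exceeds $V'$ by at most the largest value of an element.*

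**Proof.** Letting $\lambda\to\infty$ shows that some base has price at most $B'$. Let $\lambda^*$ be the least multiplier for which such a base is optimal. It is either $0$ or one of the polynomially many multipliers at which two elements exchange their order. If $\lambda^*=0$, this base has value at most $V'$.

Otherwise some base of price greater than $B'$ is also optimal for $\lambda^*$. The greedy algorithm finds one base of each kind by breaking ties by price. The optimal bases are the bases of a matroid, so we can walk from one to the other by single exchanges. We meet adjacent optimal bases $T,T'$ with $q(T)\le B'<q(T')$. Then $\sigma(T')\le V'$, and $T$ has only one element outside $T'$. ■

The *algorithm for the BTFLP* performs the following steps for every tuple of Lemma 9.

- Open $G$, and compute the centers, the groups and $z$ for the demand set $D'$.
- Sample $S$ by Lemma 10 and open it.
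- Apply Lemma 12, with budget $B'$, to the direct sum of the plan matroids for $G\cup S$. Open the bought facilities.

It discards runs that fail or exceed the budget. Among the remaining solutions and the set of the $r$ cheapest facilities, it returns one of least service cost.

Consider the good tuple, and suppose that the event of Lemma 11 occurs. Then Lemma 12 applies with

$$V'=V+O(\varepsilon U)-\sum_{j\text{ ordinary}}h_j(G\cup S).$$

The two stages spend at most $f(z)+B'$, so the budget is met. By Lemmas 5(ii) and 9(ii), every option has value at most $6000\,\delta U+L\sum_{j\in D'}m_j$. By Lemma 5(i), the service cost of $D'$ is therefore at most

$$V+6L\sum_{j\in D'}m_j+O(\varepsilon U)=(1+1/e)c(x)+O(\varepsilon U).$$

The other demand points are served by $G$. By Lemma 9(i), the total is at most $(1+1/e+O(\varepsilon))C_{OPT}$. Rescaling $\varepsilon$ and repeating the algorithm independently, we obtain our main result.

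**Theorem 2** *For every fixed $\varepsilon>0$ there is a randomized algorithm for the BTFLP with common requirement $r\ge r_0$ whose running time is polynomial in the input size $n$, with $r$ part of the input. It always meets the budget. With probability at least $1-2^{-n}$, its service cost is at most $(1+1/e+\varepsilon)C_{OPT}$. In particular, this holds for fault tolerant $k$-median with common requirement $r\ge r_0$.*

**Tight example**

For the lower bound we use the instances of Rybicki and Byrka [17], now with a budget. By Feige [7], the following problem is NP-hard for every $\varepsilon>0$. Given a set system on $m\ge2$ elements and a number $k$, distinguish the case where some $k$ sets cover all elements from the case where any $k$ sets cover at most $(1-1/e+\varepsilon)m$ elements.

Fix $r\ge2$. For every element, create a demand point with $r-1$ facilities of cost zero at its location. For every set, create a facility of cost 1, and let $B=k$. Two different elements are at distance 2, and so are two different sets. A set is at distance 1 from its own elements and at distance 3 from the others. This is a metric.

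We may assume that all free facilities are open. A demand point then pays 1 if an open set contains it, and 2 otherwise. So the optimum is $m$ in the first case and at least $(1+1/e-\varepsilon)m$ in the second. This proves

**Theorem 3** *For every fixed $r\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the BTFLP within $1+1/e-\varepsilon$, even with opening costs in $\{0,1\}$. Consequently, unless $NP=RP$, for every $r\ge r_0$ the infimum of the guarantees of randomized polynomial time algorithms for the BTFLP is exactly $1+1/e$.*

## 5 Discussion

We have determined the approximation threshold of the BTFLP for all but finitely many common requirements. A large requirement helps for a geometric reason. A demand point that is hard to serve has almost all of its facilities very close to it, and these are backups for its neighbours. A backup is then two steps away instead of three, and the loss $2/e$ becomes $1/e$.

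The most obvious open question is the least valid $r_0$. We expect it to be far smaller than our estimates give, but our arguments do not determine the threshold for $2\le r<r_0$. Secondly, the lower bound uses facilities of cost zero and does not apply to unit opening costs. Fault tolerant $k$-median with large $r$ may therefore admit a guarantee below $1+1/e$. Finally, both the separation of the centers and the sparsification rely on equal requirements, and we do not know what happens when the requirements are large but unequal.
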